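# Optimal Depth for In-Context Gradient Descent with Causal Transformers of Near-Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many gradient-descent updates can an $L$-layer causal Transformer carry out on its prompt? We answer this for finite-precision decoders with arbitrary attention kernels, including softmax, and arbitrary MLPs. Width times precision is near-linear in the dimension $d$, which grows while depth and update count stay fixed. Consider a nondegenerate smooth loss with polynomially bounded curvature. Outputting the $k$th iterate to every inverse-polynomial accuracy, on prompts of polynomial length, takes exactly $\lceil\log_2(k+1)\rceil$ layers if the loss is quadratic and exactly $k$ layers otherwise. For nonpolynomial losses such as the logistic loss, the $k$-layer lower bound holds at every polynomial width and for a single predicted label. For least squares at near-linear width, we also find the limiting minimax error in the weight vector of every continuous spectral estimator. It equals the error of best uniform approximation by polynomials of degree $2^L-1$ that vanish at zero. The lower bounds are unconditional. They use structured random prompts whose examples are not i.i.d.

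## 1 Introduction

A Transformer can fit a predictor to the examples in its prompt, and a common explanation is that its layers run an optimizer. The basic constructions spend one layer on each gradient-descent (GD) update, both for least squares [von Oswald et al., 2023] and for other losses [Bai et al., 2023, Zhang and Cao, 2026].

Li et al. [2026] showed that quadratics need far less depth. An unmasked, attention-only linear Transformer reaches the $k$th iterate with $\Theta(\log k)$ layers. Their lower bound counts the polynomial degree of the network, so it does not survive softmax, LayerNorm or a smooth nonpolynomial activation. They leave causal prompts and softmax open. *How many updates can a causal network of given depth carry out when its nonlinearities are unrestricted?*

**Our result.** Fix the depth $L$, let the dimension $d$ grow, and allow each token to receive $d^{1+o(1)}$ bits from attention per layer. Require the weight vector to inverse-polynomial accuracy. The answer is then $2^L-1$ updates for a quadratic loss, and $L$ updates for every other smooth loss satisfying the conditions of Section 3.1. In this regime, logarithmic depth characterizes quadratic losses.

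The proof replaces polynomial degree by a measure of information. We write a chain of random maps into the prompt and bound how far along it the network can see. That reach can double in each layer when the maps are linear. A non-quadratic loss lets the last demonstration alter every link of the chain. Earlier tokens cannot anticipate these changes, so the reach grows by only one per layer.

**Contributions.** All results hold as $d\to\infty$ with the other parameters fixed.

❶ **The depth of GD for smooth losses.** At near-linear width, the optimal depth for the high-precision endpoint is $\lceil\log_2(k+1)\rceil$ or $k$, according to whether the loss is quadratic. We also give the exact tradeoff with a fixed number of generated tokens.

❷ **A one-bit bound for logistic regression.** For a smooth nonpolynomial loss and any polynomial width, fewer than $k$ layers predict the label of the $k$th iterate no better than chance on a suitable distribution of long prompts.

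❸ **The minimax error for least squares.** At near-linear width, the best limiting error in the weight vector equals a polynomial approximation error. For smooth networks with moderate query gradients, predicting only a scalar saves at most one layer.

## 2 Background and Motivation

### 2.1 Background

**Depth in in-context regression.** Unmasked Transformers solve least squares with condition number $\kappa$ to error $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ layers [Fu et al., 2024, Vladymyrov et al., 2024]. Gatmiry et al. [2024] prove an $\Omega(\log\kappa)$ lower bound for attention-only networks with linear or ReLU attention. Ding et al. [2024] show that the usual GD construction loses its optimality under a causal mask. Huang et al. [2025] study weight prediction with one update per generated token.

**Communication bounds for Transformers.** Sanford et al. [2024] give a logarithmic depth lower bound for $k$-hop induction under a conjecture on parallel computation. Chen et al. [2024] prove unconditionally that $L$-layer decoders cannot compose $L$ functions when width times precision is at most $N^{2^{-4L}}$, where $N$ is the prompt length.

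Our method is closest to that of Chen et al. We take from them the communication model, the blocks of growing size, and the selectors held at the end of the prompt. We also use their observation that a message can be fixed once for many variants of a block that it does not depend on. Our table chain is a random version of their task.

**Polynomials and matrix functions.** Nemirovsky [1992] proves the optimality of Chebyshev-type methods in the matrix-vector oracle model. Montanaro and Shao [2024] turn approximate degree into query lower bounds, using tridiagonal matrices built from dual polynomials. Appendix C adapts that idea. Our upper bound uses a telescoping identity for low-rank updates of matrix powers, as in Beckermann et al. [2018].

### 2.2 The Gap and Our Motivation

**The gap.** The known regression lower bounds restrict the nonlinearities. The bound of Chen et al. allows arbitrary MLPs, but it needs width far below the prompt length. Regression with $O(d)$ examples has width comparable to the prompt length, so one token can receive an entire table of pointers.

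**Our motivation.** A random $d\times d$ isometry carries order $d^2$ bits at constant accuracy, so it remains a bottleneck at this width. We therefore compose isometries. To handle them, we replace counting by conditional resampling, a device familiar from entropy proofs of Sidorenko-type inequalities [Szegedy, 2014]. We also give a schedule for fixing messages that matches doubling exactly.

## 3 The Targets Induced by Gradient Descent

### 3.1 Losses and Decoders

**Task family.** A prompt lists demonstrations $(x_i,y_i)\in\mathbb R^d\times\mathcal Y$ for $i\le N$, where $\mathcal Y\subset\mathbb R$ is compact. It is *normalized* if $\sum_i x_ix_i^\top\preceq I$. For a loss $\ell$ and a fixed step size $\eta>0$, GD computes

$$w_0=0,\qquad w_{t+1}=w_t-\eta\sum_{i=1}^N\ell'(x_i^\top w_t,y_i)\,x_i. \tag{1}$$

Derivatives refer to the first argument. We call $\ell$ *regular* if:

- all its derivatives exist and are jointly continuous;
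- $\ell''$ grows at most polynomially, uniformly in the label;
- $\ell'(0,\cdot)\not\equiv0$ and $\ell''\not\equiv0$.

The last condition excludes the cases where GD stays at zero or the loss is affine. The loss is *quadratic* if $\ell'''\equiv0$. It is *nonpolynomial* if $\ell(\cdot,y)$ is not a polynomial for some $y$. The logistic, log-cosh and pseudo-Huber losses are regular and nonpolynomial.

**Network architecture.** An *$(L,T)$-decoder of bandwidth $B$* starts from $z_i^0=(x_i,y_i)$ and applies

$$z_i^{t}=\Phi_{t,i}\Big(z_i^{t-1},\ \sum_{j<i}\Psi_{t,i,j}\big(z_i^{t-1},z_j^{t-1}\big)\Big),\qquad t=1,\dots,L. \tag{2}$$

The maps $\Phi,\Psi$ are arbitrary measurable functions and may depend on $d$ and $N$. The only restriction is that the sum is taken in a commutative monoid with at most $2^B$ elements.

The prompt is followed by $T\ge1$ output positions. The first has a blank input. Each later input is a possibly random function of the preceding final state, which covers both discrete and continuous chains of thought. The answer is a function of the last final state.

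Consider a softmax Transformer of width $m$ that accumulates attention numerators and denominators from $p$-bit fixed-point terms. It is a decoder with $B=O(m(p+\log N))$. Division, self-attention, residual connections, LayerNorm and MLPs of any size all belong to $\Phi$.

### 3.2 Spectral Estimators and Polynomial Approximation

For least squares, write $\Sigma=\sum_i x_ix_i^\top$, $g=\sum_i y_ix_i$ and $w^*=\Sigma^{-1}g$. Fix $\Lambda=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ with $\kappa=\lambda_{\max}/\lambda_{\min}>1$. A prompt with real labels is *admissible* if $N=2d$, the spectrum of $\Sigma$ lies in $\Lambda$, $\|w^*\|\le1$, and all $|y_i|\le d$.

A continuous function $\varphi$ on $\Lambda$ defines the estimator $\varphi(\Sigma)w^*$. Least squares has $\varphi=1$, ridge regression has $\varphi(\lambda)=\lambda/(\lambda+\lambda_0)$, and $k$-step GD has $\varphi(\lambda)=1-(1-\eta\lambda)^k$. Put

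$$E_n(\varphi)=\min\big\{\|\varphi-P\|_{L^\infty(\Lambda)}:\ \deg P\le n,\ P(0)=0\big\}.$$

**Problem 1** (Depth of causal in-context optimization). For bandwidth $d^{1+o(1)}$, find the pairs $(L,T)$ that can output $w_k$ to every inverse-polynomial accuracy. For each pair, find the least worst-case error in outputting $\varphi(\Sigma)w^*$.

Throughout, implied constants may depend on all fixed parameters.

## 4 Two Depth Laws for Causal Attention

### 4.1 Reach Growth Mechanism

**Three random chains.** Fix a length $K\ge1$. Let $S$ be a power of two tending to infinity, and set

$$D=S^{4^K},\qquad \gamma_j=S^{4^{K-j}},\qquad n_j=SD/\gamma_j\quad(1\le j\le K),\qquad n_{K+1}=D. \tag{3}$$

Put $\rho_1=n_1$. For $j\ge2$, put $\rho_j=1$ in the *plain* chain and $\rho_j=\gamma_j$ in the *gated* and *table* chains. Draw uniform selectors $c_j\in[\rho_j]$ and links $V_j$, all independently, as follows.

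- **Plain and gated chains.** The link $V_j:\mathbb R^{n_j}\to\mathbb R^{n_{j+1}}$ is a Haar-random linear isometry. Split the coordinates of $\mathbb R^{n_j}$ into $\rho_j$ equal groups. Let $G_j$ multiply the groups by the signs in row $c_j$ of the Sylvester–Hadamard matrix of order $\rho_j$. Define $b_1=\mathbf 1/\sqrt{n_1}$ and $b_{j+1}=V_jG_jb_j$.
- **Table chain.** The link $V_j$ is a uniformly random function on $[n_j/\rho_j]\times[\rho_j]$. Its values lie in $[n_{j+1}/\rho_{j+1}]$ if $j<K$ and in $\{\pm1\}$ if $j=K$. Define $b_1=1$ and $b_{j+1}=V_j(b_j,c_j)$.

A prompt *encodes* the chain if it consists, in order, of:

1. any number of fixed tokens;
2. blocks $K,K-1,\dots,1$, where block $j$ has a fixed number $O(n_j)$ of tokens determined by $V_j$;
3. one last demonstration determined by $c=(c_1,\dots,c_K)$.

**Lemma 2** (Reach Lemma). *Let an $(L,T)$-decoder of bandwidth $B$ read a prompt encoding a chain and output $\hat b$ with $\|\hat b\|\le1$. Then $\mathbb E\langle\hat b,b_{K+1}\rangle=o(1)$, uniformly over decoders, in each of these cases:*

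1. *the chain is plain, $K\ge T(2^L-1)$ and $B=o(SD)$;*
2. *the chain is gated, $K\ge TL$ and $B=o(SD)$;*
3. *the chain is a table chain, $K\ge TL$ and $B=o(S)$.*

Projection onto the unit ball then shows that every output, of any norm, satisfies

$$\mathbb E\|\hat b-b_{K+1}\|\ge1-o(1). \tag{4}$$

The proof in Appendix A runs the decoder on a tree of prompts, each with the correct distribution. A short record of messages determines the outputs on all branches. The correct answers depend on most of $V_K$, and the record is too short to describe it.

### 4.2 Depth Required for the GD Endpoint

**Theorem 3** (Depth dichotomy). *Fix a regular loss and $k,L,T\ge1$. Let*

$$k^*=\begin{cases}T(2^L-1)&\text{if the loss is quadratic,}\\ TL&\text{otherwise.}\end{cases}$$

1. *If $k\le k^*$, then for every $C$ some $(L,T)$-decoder of bandwidth $O(d\log d)$ outputs $w_k$ within $d^{-C}$ on all normalized prompts of length $N\le d^C$.*
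2. *If $k>k^*$, there is a $C$ such that, for all large $d$, no $(L,T)$-decoder of bandwidth at most $d^{1+4^{-k}}$ does so.*

*In particular, for $T=1$ the optimal depth is $\lceil\log_2(k+1)\rceil$ for a quadratic loss and $k$ for any other regular loss.*

*Proof sketch.* Signed combinations of demonstrations take finite differences of $\ell'$. A first difference lets each GD step apply one link of the plain chain. When $\ell'''\not\equiv0$, a mixed second difference multiplies two coordinates, so each step can apply a link of the gated chain. For the quadratic upper bound, each token stores Krylov vectors of its own prefix covariance, and one layer doubles their number. Appendices B and D give the details. □

The quadratic case needs some restriction on width. With bandwidth $O(d^2\log d)$, one layer can collect $\Sigma$ and $g$, and $\Phi$ can finish the computation. Nonpolynomial losses admit no such shortcut.

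**Theorem 4** (One label, any polynomial width). *Fix a regular nonpolynomial loss, a constant $C$, and $k>TL$. There are distributions on normalized prompts of length polynomial in $d$, and fixed queries $x_q$, on which every $(L,T)$-decoder of bandwidth at most $d^C$ predicts $\operatorname{sign}(x_q^\top w_k)$ with probability at most $1/2+o(1)$.*

### 4.3 Approximation for Least Squares

**Theorem 5** (Limiting minimax error). *Fix $\Lambda$, a continuous $\varphi$, and $L,T\ge1$. Put $n=T(2^L-1)$. There is a constant $C$ such that, whenever $Cd\log d\le B\le d^{1+4^{-n-1}}$,*

$$\lim_{d\to\infty}\ \inf_{\substack{(L,T)\text{-decoders}\\ \text{of bandwidth }B}}\ \sup_{\text{admissible prompts}}\ \mathbb E\,\|\hat w-\varphi(\Sigma)w^*\|\;=\;E_n(\varphi).$$

*The expectation is over the decoder's randomness. Linear attention and softmax attention each attain the limit, with suitable position-wise maps.*

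*Proof sketch.* The alternation points of the best approximation define a tridiagonal matrix of order $n+1$. We realize it on the span of $b_1,\dots,b_{n+1}$ in a plain chain. The target then has a component of length nearly $E_n(\varphi)$ along $b_{n+1}$, which the decoder cannot find. See Appendices C and D. □

**Corollary 6** (Chebyshev rate). *In the setting of Theorem 5, the limiting minimax error for the least-squares solution is*

$$1\Big/\cosh\Big(T(2^L-1)\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

*For $T=1$, fixed $\kappa\ge2$ and fixed $\varepsilon\le1/2$, the depth needed for limiting error $\varepsilon$ is $\log_2(\sqrt\kappa\log(1/\varepsilon))$ up to an absolute additive constant.*

*Proof.* The number $E_n(1)$ is the least uniform norm on $\Lambda$ of a polynomial of degree at most $n$ with value one at zero. The shifted Chebyshev polynomial attains it and gives the formula. Solving for $L$ gives the second statement. □

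**From weights to a query prediction.** The bound extends to scalar outputs of smooth networks, because one backward pass recovers the weights behind the predictions.

**Corollary 7** (Scalar prediction). *Put $n=2(2^L-1)$ and $\delta=4^{-n-1}$. Run (2) in exact real arithmetic, with states and summands in $\mathbb R^m$. Place a query $x_q\sim\mathcal N(0,I_d)$ at position $N+1$, and let $\hat y$ be the first coordinate of its final state. Assume that:*

- *$\Psi$ and the first two derivatives of $\Psi$ and $\Phi$ are bounded by $2^p$, where $p\ge\log_2 d$ and $mp\le d^{1+\delta}$;*
- *$\mathbb E\|\nabla_{x_q}\hat y\|^2\le d^{\delta}$ on every admissible prompt.*

*Then some admissible prompt has $\big(\mathbb E(\hat y-x_q^\top\varphi(\Sigma)w^*)^2\big)^{1/2}\ge E_n(\varphi)-o(1)$.*

Since $n<2^{L+1}-1$, such a predictor saves at most one layer over weight prediction.

**Table 1.** Scope of the results for $T=1$ and $d\to\infty$.

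| Loss | Output | Bandwidth | Result |
|---|---|---|---|
| Regular, quadratic | $w_k$ to inverse-polynomial error | Near-linear | Depth $\lceil\log_2(k+1)\rceil$ |
| Regular, not quadratic | $w_k$ to inverse-polynomial error | Near-linear | Depth $k$ |
| Regular, nonpolynomial | One label | Polynomial | Depth at least $k$ |
| Least squares | $\varphi(\Sigma)w^*$ | Near-linear | Error tends to $E_{2^L-1}(\varphi)$ |
| Least squares | Scalar, under Corollary 7 | Near-linear | Error at least $E_{2^{L+1}-2}(\varphi)-o(1)$ |

## Limitations and Scope

The proofs need dimension at least doubly exponential in the chain length, except in Theorem 4, whose prompt length is instead a polynomial of very high degree. The hard prompts are ordered, and their last demonstrations have high leverage. We prove nothing for i.i.d. prompts, unmasked attention, or a growing number of trailing workspace tokens. The construction of Li et al. uses the last two and lies outside our model.

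Theorems 3 and 4 rely on signals of inverse-polynomial size, whereas Theorem 5 concerns constant accuracy. The non-quadratic upper bound uses an attention kernel built from $\ell'$. All results concern expressivity and do not address training.

## 5 Conclusion

For causal Transformers of near-linear width in high dimension, the loss determines how much optimization a layer can do. At high precision, a quadratic loss lets each layer double the number of updates, and any other regular loss allows one more. For least squares, polynomial approximation gives the exact limiting error even though the network need not be a polynomial.

## A Reach Growth and Lower Bounds

### A.1 Views and reads

Attach the fixed tokens to block $K$. In layer $t$, each block $l>i$ sends block $i$ its partial sums in (2), one for each token of block $i$. This message has $O(Bn_i)$ bits.

The *$t$-view* of block $i$ consists of $V_i$ and the messages it receives in layers up to $t$. It determines the states of the block through layer $t$. A layer-$t$ message is therefore a function of the $(t-1)$-views of its sender and receiver. By causality, every view of block $i$ is a function of $V_i,\dots,V_K$.

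A *reader* holds $c$ and makes a fixed number $R$ of reads, of depths $t_1,\dots,t_R<L$. In read $r$ it receives $O(B)$ bits from each block. These bits are a function of that block's $t_r$-view, of $c$, and of the earlier reads. We require that $t_1=0$ and that the first read does not depend on $c$.

A reader simulates an $(L,T)$-decoder using the depths $0,\dots,L-1$, repeated $T$ times. Each read collects one layer's partial sums for one output position. For $2\le t\le L$, read $t$ also collects the layer-$(t-1)$ sums for the last demonstration. The reader computes the interactions among these final positions itself. The first read does not depend on $c$, because the first output position is blank. This reader has

$$R=TL,\qquad \sum_r2^{t_r}=T(2^L-1).$$

We prove Lemma 2 for every reader, assuming $K\ge\sum_r2^{t_r}$ in case 1 and $K\ge R$ in cases 2 and 3. The bounds are uniform over readers, so we may fix any internal randomness.

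### A.2 Branching by conditional resampling

For $j<K$, put $s_j=n_{j+1}/(n_j\rho_{j+1})$. By (3), this is $\gamma_{j+1}^3$ in the plain chain and $\gamma_{j+1}^2$ in the others. Let $\mu_j$ be the law of $V_j$, and write $V_{>j}=(V_{j+1},\dots,V_K)$.

Let $Y_0$ be the result of the first read. Stage $j=1,\dots,K-1$ starts from the joint law of $(Y_{j-1},V_j,V_{>j})$ and has two steps.

1. Replace $V_j$ by $\mathbf V_j=(V_j^1,\dots,V_j^{s_j})$, drawn independently from the conditional law of $V_j$ given $(Y_{j-1},V_{>j})$.
2. Record a function $Z_j$ of $(Y_{j-1},\mathbf V_j,V_{>j})$ with $H_j$ bits, specified in Appendix A.3. Set $Y_j=(Y_{j-1},\mathbf V_j,Z_j)$.

A *branch* $(c,a_1,\dots,a_j)$ denotes the run with selectors $c$ and links $V_1^{a_1},\dots,V_j^{a_j},V_{>j}$. Each triple $(Y_{j-1},V_j^a,V_{>j})$ has the law of $(Y_{j-1},V_j,V_{>j})$. Hence the links on every branch have their original product law, and almost-sure identities from earlier stages persist.

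**Lemma 8** (Cost of branching). *The mutual informations $I_j=I(Y_j;V_{>j})$ satisfy*

$$\mathrm{KL}\big(\operatorname{Law}(\mathbf V_j)\,\|\,\mu_j^{\otimes s_j}\big)\le s_jI_{j-1},\qquad I_j\le s_jI_{j-1}+H_j.$$

*Proof.* Since $V_j$ and $V_{>j}$ are independent, the chain rule gives

$$I_{j-1}=I(Y_{j-1};V_{>j})+\Delta,\qquad \Delta=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(V_j\mid Y_{j-1},V_{>j})\,\|\,\mu_j\big).$$

The divergence of $(Y_{j-1},\mathbf V_j,V_{>j})$ from $\operatorname{Law}(Y_{j-1})\otimes\mu_j^{\otimes s_j}\otimes\operatorname{Law}(V_{>j})$ equals $I(Y_{j-1};V_{>j})+s_j\Delta$, which is at most $s_jI_{j-1}$. This divergence bounds both the marginal divergence of $\mathbf V_j$ and $I(Y_{j-1},\mathbf V_j;V_{>j})$. Adding $Z_j$ raises the latter by at most $H_j$. □

### A.3 Two recording schedules

**Lemma 9** (A short record determines all outputs). *The records can be chosen so that the output on every branch is almost surely a function of $Y_{K-1}$, and*

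$$I_{j-1}=O(Bn_j/\gamma_j)\qquad(1\le j\le K). \tag{5}$$

*Proof.* We arrange that $H_j=O(Bn_{j+1}/\gamma_{j+1})$. Then (5) follows from Lemma 8 by induction, using $I_0=O(B)$, $n_1\ge\gamma_1$, $s_jn_j\le n_{j+1}$ and $\gamma_j\ge\gamma_{j+1}$.

*Plain chain.* Put $h_t=2^t-1$ and $e_r=\sum_{r'\le r}2^{t_{r'}}-1$. After stage $j$ we maintain two properties.

- **(P)** If $i+h_t\le j$, the $t$-view of block $i$ is determined by $Y_j$ and $a_i,\dots,a_{i+h_t}$.
- **(Q)** If $e_r\le j$, the first $r$ reads are determined by $Y_j$ and $c,a_1,\dots,a_{e_r}$.

Both hold at stage zero, since $e_1=0$. At stage $j$, treat the new cases $i+h_t=j$ of (P) in increasing order of $t$. For $t=0$, the view is $V_j^{a_j}$.

For $t\ge1$, let $f=i+2^{t-1}$. Then $i+h_{t-1}=f-1$ and $f+h_{t-1}=j$. By (P), the $(t-1)$-views of blocks $i,\dots,f$ are determined by $Y_j$ and $a_i,\dots,a_j$. So are the layer-$t$ messages among these blocks.

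It remains to fix the messages from blocks $l>f$ to block $i$. The receiver's view is determined by $Y_{j-1}$ and $a_i,\dots,a_{f-1}$. The senders' views involve only $V_{f+1}^{a_{f+1}},\dots,V_j^{a_j},V_{>j}$. Thus these messages do not depend on $a_f$. Recording them for all values of the other indices in $a_i,\dots,a_j$ costs

$$O(Bn_i)\,s_i\cdots s_j/s_f=O(Bn_{j+1}/s_f)$$

bits. This establishes (P).

Now suppose $e_r=j$, and put $f=e_{r-1}+1$, so that $f+h_{t_r}=j$. Property (P) covers the $t_r$-views of blocks $1,\dots,f$. The messages of read $r$ from the other blocks again do not depend on $a_f$. Since $c$ takes $n_1$ values, recording them costs

$$O(B)\,n_1s_1\cdots s_j/s_f=O(Bn_{j+1}/s_f)$$

bits. This establishes (Q).

Each stage records at most $L+1$ such families, and $s_f\ge s_j\ge\gamma_{j+1}$. Finally, $e_R\le K-1$, so (Q) determines the output.

*Gated and table chains.* After stage $j$ we maintain two properties. Every view of each block $i\le j$ is determined by $Y_j$ and $a_i$. The first $j+1$ reads are determined by $Y_j$ and $c,a_1,\dots,a_j$.

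At stage $j$, first record all messages that block $j$ receives, in all layers and for every $a_j$. This costs $O(Bn_js_j)$ bits and determines its views.

Next record the messages of read $j+1$ from blocks $l>j$, if that read exists. They involve only the indices $c,a_1,\dots,a_{j-1}$. The number of such index tuples is

$$\rho_1\cdots\rho_K\,s_1\cdots s_{j-1}=n_j\gamma_{j+1}\cdots\gamma_K\le n_j\gamma_{j+1}^{4/3}\le n_js_j.$$

The other messages of this read come from blocks whose views are determined. Thus both properties hold, with $H_j=O(Bn_js_j)=O(Bn_{j+1}/\gamma_{j+1})$. After stage $K-1$, all $R\le K$ reads are determined. □

### A.4 Proof of Lemma 2 for isometries

We use three standard facts.

- **(F1)** $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$.
- **(F2)** If a Gaussian vector with covariance $vI$ lies in a set with probability at least $1/2$, its distance from the set exceeds $u$ with probability at most $e^{-u^2/(2v)}$.
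- **(F3)** An $m\times m$ matrix of independent $\mathcal N(0,v)$ entries has operator norm above $3\sqrt{vm}$ with probability at most $e^{-m/2}$ [Davidson and Szarek, 2001].

**Lemma 10** (Gaussian comparison). *Let $V$ be a Haar isometry from $\mathbb R^n$ to $\mathbb R^{n'}$. Then $V=\mathbb E[\Gamma\mid V]$ for a matrix $\Gamma$ of independent $\mathcal N(0,v)$ entries with $v\le3/n'$.*

*Proof.* A standard Gaussian matrix has polar decomposition $VA$, where $V$ is Haar and independent of $A$. By symmetry, $\mathbb EA=\tau I$. We have $\mathbb E\operatorname{tr}A^2=nn'$ and $\mathbb E\operatorname{tr}A^4=nn'(n+n'+1)$. Hölder's inequality gives

$$\tau n\ge\frac{(\mathbb E\operatorname{tr}A^2)^{3/2}}{(\mathbb E\operatorname{tr}A^4)^{1/2}}\ge n\sqrt{n'/3}.$$

Take $\Gamma=VA/\tau$. □

By Jensen's inequality, replacing independent Haar isometries by these Gaussian matrices cannot decrease the expectation of a convex function.

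**Reduction to traces.** Let $Q=\mathbb E[V_K\mid Y_{K-1}]$, which is a contraction. Define

$$P_K=Q^\top Q,\qquad \bar P_j=\operatorname*{avg}_{c_j}G_jP_jG_j,\qquad P_j=\operatorname*{avg}_{a}\,(V_j^a)^\top\bar P_{j+1}V_j^a.$$

All these matrices lie between $0$ and $I$. Put $p_j=\mathbb E\operatorname{tr}P_j/n_j$. Orthogonality of the Hadamard matrix makes $\bar P_j$ the block-diagonal part of $P_j$ for the $\rho_j$ groups. In particular, $b_1^\top\bar P_1b_1=\operatorname{tr}P_1/n_1$.

On each branch, the links have their original law, and both $\hat b$ and $b_K$ are functions of $Y_{K-1}$. Averaging over branches and applying Cauchy–Schwarz gives

$$|\mathbb E\langle\hat b,b_{K+1}\rangle|=\big|\mathbb E\operatorname{avg}\langle\hat b,QG_Kb_K\rangle\big|\le\big(\mathbb E\,b_1^\top\bar P_1b_1\big)^{1/2}=\sqrt{p_1}. \tag{6}$$

Since $B/\gamma_j=Bn_j/(SD)=o(n_j)$, equation (5) yields $I_{j-1}=o(n_jn_{j+1})$. We now prove $p_j=o(1)$ by downward induction.

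**The last link.** Lemma 10 gives $\log\mathbb E_{\mu_K}e^{\langle M,V\rangle}\le v\|M\|_F^2/2$ for every matrix $M$. Apply (F1) conditionally on $Y_{K-1}$, with $F(V)=\langle Q,V\rangle/v$. Taking expectations gives $\mathbb E\|Q\|_F^2\le2vI_{K-1}$. Hence

$$p_K\le\frac{6I_{K-1}}{n_Kn_{K+1}}=o(1).$$

**The induction step.** Fix $j<K$, and write $m=n_js_j$ and $\rho=\rho_{j+1}$. View $\mathbf V_j=[V_j^1,\dots,V_j^{s_j}]$ as a stack of $\rho$ square matrices of order $m$. Let $\mathcal C$ be the convex set of stacks in which every square has operator norm at most $6/\sqrt\rho$. Let $h$ denote Frobenius distance from $\mathcal C$.

For $U\in\mathcal C$, block-diagonality gives $\|\bar P_{j+1}^{1/2}U\|_F^2\le36\operatorname{tr}P_{j+1}/\rho$. Since $\bar P_{j+1}\preceq I$ and $\rho m=n_{j+1}$,

$$p_j=\frac{\mathbb E\|\bar P_{j+1}^{1/2}\mathbf V_j\|_F^2}{m}\le72\,p_{j+1}+\frac{2\,\mathbb Eh(\mathbf V_j)^2}{m}. \tag{7}$$

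The Gaussian stack $\Gamma$ from Lemma 10 has entry variance $v\le3/(\rho m)$. By (F3), it lies outside $\mathcal C$ with probability at most $\rho e^{-m/2}$. This is below $1/2$ for large $S$, because $m\ge\rho^2$ and $m\to\infty$. Integrating (F2) gives $\mathbb Ee^{h(\Gamma)^2/(4v)}\le2$.

The function $e^{h^2/(4v)}$ is convex, so the same bound holds under $\mu_j^{\otimes s_j}$. Now (F1) and Lemma 8 give

$$\frac{\mathbb Eh(\mathbf V_j)^2}{m}\le\frac{4v(s_jI_{j-1}+\log2)}{m}\le\frac{12(I_{j-1}+1)}{n_jn_{j+1}}=o(1).$$

Equations (6) and (7) prove cases 1 and 2. □

### A.5 Proof of Lemma 2 for tables

Here $B=o(S)$ and $\gamma_j\ge S$, so (5) gives $I_{j-1}=o(n_j)$. Define functions with values in $[0,1]$ by

$$P_K(b,c)=\big(\mathbb E[V_K(b,c)\mid Y_{K-1}]\big)^2,\quad \bar P_j(b)=\operatorname*{avg}_cP_j(b,c),\quad P_j(b,c)=\operatorname*{avg}_a\bar P_{j+1}\big(V_j^a(b,c)\big).$$

Let $p_j$ be the expected average of $P_j$. As in (6), the correlation is at most $\sqrt{p_1}$. Uniform signs satisfy the moment bound used for the last link with $v=1$. Hence $p_K\le2I_{K-1}/n_K=o(1)$.

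For $j<K$, the tables in $\mathbf V_j$ have $m=n_js_j$ entries in total, each in $[m]$. Let $\nu$ be their empirical distribution, and let $\pi$ be uniform on $[m]$. There are at most $4^m$ possible values of $\nu$. Under independent uniform entries, each has probability at most $e^{-m\mathrm{KL}(\nu\|\pi)}$. Thus (F1) and Lemma 8 give, for large $S$,

$$\mathbb E\,\mathrm{KL}(\nu\|\pi)\le\log4+I_{j-1}/n_j\le2.$$

Fix $u>0$. Apply (F1) to $\nu$ and $\pi$ with $F=u\bar P_{j+1}$, and use $e^{ux}\le1+e^ux$ on $[0,1]$. Taking expectations yields

$$p_j\le(2+e^up_{j+1})/u.$$

Since $u$ is arbitrary, $p_{j+1}=o(1)$ implies $p_j=o(1)$. This proves case 3. □

## B Gradient Descent Evaluates a Chain

### B.1 A finite-difference construction

Fix $K,q\ge1$. Consider vectors $b_1,u_1,\dots,u_K$ and a recursion

$$b_{j+1}=\sum_{i=1}^{n_j}o_{ji}\prod_{l=1}^q\big\langle f_{jil},(b_j,u_j)\big\rangle,\qquad j=1,\dots,K. \tag{8}$$

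The $f_{jil}$ are fixed coordinate vectors. For some $q_j\ge1$, they select a coordinate of $b_j$ when $l\le q_j$ and a coordinate of $u_j$ otherwise.

Place all the vectors $b_j,u_j$ on disjoint sets of coordinates of $\mathbb R^d$, leaving one coordinate $e_0$ free. Call the coordinates of $b_j$ *level $j$*. Assume that all $n_j$ and the norms of $b_1,u_j,o_{ji}$ are polynomially bounded in $d$.

**Lemma 11** (One link per update). *Let $\ell$ be regular with $\ell^{(q+1)}\not\equiv0$. There is a normalized prompt of polynomial length consisting of fixed tokens, blocks $K,\dots,1$, and a last demonstration, with these properties:*

- *block $j$ has $2^qn_j$ tokens and depends only on $(o_{ji})_i$;*
- *the last demonstration depends only on $(b_1,u_1,\dots,u_K)$;*
- *level $K+1$ of $w_{K+1}$ equals $\epsilon\,(b_{K+1}+o(1))$, where $\epsilon$ does not depend on the data and $|\epsilon|\ge d^{-O(1)}$.*

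*Proof.* Choose a label $y^{(1)}$ with $\alpha:=-\eta\,\ell'(0,y^{(1)})\ne0$. Choose $y^{(0)}$ and $\xi$ such that $\psi=\ell'(\cdot,y^{(0)})$ has $\psi^{(q)}(\xi)\ne0$. Let $\theta=d^{-C}$ for a large integer $C$. The notation $O^*$ hides polynomials in $d$ whose degrees do not depend on $C$.

The prompt has three parts.

- The fixed tokens are $\theta^{-3}$ copies of $(\theta^2e_0,\,y^{(1)})$.
- For each $i\le n_j$ and $\tau\in\{\pm1\}^q$, block $j$ has a token with label $y^{(0)}$ and feature vector
$$\frac{\theta\xi}{\alpha j}\,e_0+\theta\Big(\tau_1\cdots\tau_q\,o_{ji}+\sum_{l}\tau_lf_{jil}\Big).$$
- The last demonstration is $(\theta\zeta,\,y^{(1)})$, where $\zeta=(b_1,u_1,\dots,u_K)$.

The squared feature norms sum to $O^*(\theta)$, so the prompt is normalized.

*Coarse dynamics.* Write $w_t=\beta_te_0+w_t'$ with $w_t'\perp e_0$. We claim that, for $t\le K+1$,

$$\beta_t=\alpha t/\theta+O^*(1),\qquad w_t'=\theta\alpha t\,\zeta+O^*(\theta^3). \tag{9}$$

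Assume this at time $t$. The prediction $x^\top w_t$ is $O^*(\theta)$ on a fixed token, $\xi t/j+O^*(\theta)$ in block $j$, and $O^*(\theta^2)$ on the last demonstration. The fixed tokens therefore add $\alpha/\theta+O^*(1)$ to $\beta_t$, and the blocks add $O^*(\theta)$. The last demonstration adds $\theta\alpha\zeta+O^*(\theta^3)$ to $w_t'$.

For fixed $(j,i)$, the feature components orthogonal to $e_0$ sum to zero over $\tau$, and the predictions differ by $O^*(\theta^2)$. So the blocks add only $O^*(\theta^3)$ to $w_t'$. This proves (9).

*Levels not yet reached.* At time $t$, every level $j>t$ is exactly zero. Indeed, suppose levels $j$ and $j+1$ vanish. Then the predictions in block $j$ do not depend on $\tau_1,\dots,\tau_{q_j}$. Summing over these signs cancels that block's gradient on both levels. A block $j\le t$ touches no level above $t+1$, and the last demonstration touches no level above one. The claim follows by induction on $t$.

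*The newest level.* We show that level $j$ of $w_j$ equals $\epsilon_j(b_j+O^*(\theta))$, where $\epsilon_j$ is a nonzero constant times a power of $\theta$. For $j=1$, use (9) with $\epsilon_1=\theta\alpha$.

In the step from $w_j$ to $w_{j+1}$, only block $j$ changes level $j+1$. For independent $U_l$ uniform on $[-1,1]$, repeated integration gives

$$\sum_\tau\tau_1\cdots\tau_q\,\psi\Big(x+\sum_l\tau_lh_l\Big)=2^q\,h_1\cdots h_q\;\mathbb E\,\psi^{(q)}\Big(x+\sum_lU_lh_l\Big).$$

Apply this with $x=\theta\xi\beta_j/(\alpha j)=\xi+O^*(\theta)$ and $h_l=\theta\langle f_{jil},w_j\rangle$. The expectation is $\psi^{(q)}(\xi)+O^*(\theta)$. The induction hypothesis evaluates the factors with $l\le q_j$, and (9) evaluates the rest. Comparison with (8) proves the claim for $j+1$, with

$$\epsilon_{j+1}=-\eta\,2^q\,\psi^{(q)}(\xi)\,\theta^{q+1}\,\epsilon_j^{\,q_j}(\theta\alpha j)^{q-q_j}.$$

Take $\epsilon=\epsilon_{K+1}$, and choose $C$ so large that all terms $O^*(\theta)$ are $o(1)$. □

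### B.2 Lower bound in Theorem 3

Put $K=k-1\ge k^*$. Let $S$ be the largest power of two with $D\le d/(2K+2)$. All coordinate sets then fit in $\mathbb R^d$. Moreover, $SD=\Theta(d^{1+4^{-K}})$, so $B=o(SD)$.

For a quadratic loss, the plain chain has the form (8) with $q=1$, $o_{ji}=V_je_i$ and starting vector $G_1b_1$. For any other regular loss, the gated chain has the form (8) with $q=2$, the same $o_{ji}$, and $u_j$ equal to the diagonal of $G_j$.

In both cases, Lemma 11 gives a prompt encoding the chain. Choose $C$ so that its length is at most $d^C$ and $d^{-C}=o(|\epsilon|)$. An output within $d^{-C}$ of $w_k$ would determine $b_{K+1}$ within $o(1)$. This contradicts (4). □

### B.3 Proof of Theorem 4

Put $K=k-1\ge TL$. Use the table chain, with $S$ a power of two of order $d^{C+1}$.

Every pointer $b_j$ with $j\le K$, and every selector $c_j$, lies in a set of polynomial size. Write each with the same bounded number $q/2$ of digits in base $\lfloor\sqrt d\rfloor$, and encode each digit by a one-hot vector. This takes $O(\sqrt d)$ coordinates in total.

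The indicator that $(b_j,c_j)$ equals a given table address is a product of $q$ coordinates. Let $o_{ji}$ encode the value of $V_j$ at address $i$, with $o_{Ki}\in\{\pm1\}$ a scalar. The encoded chain then has the form (8).

A nonpolynomial loss has $\ell^{(q+1)}\not\equiv0$, so Lemma 11 applies. Let $x_q$ be $\operatorname{sign}(\epsilon)$ times the coordinate vector of level $K+1$. For large $d$, we have $\operatorname{sign}(x_q^\top w_k)=b_{K+1}$. Case 3 of Lemma 2 completes the proof. □

## C Lower Bounds for Spectral Estimators

### C.1 An extremal regression prompt

**Lemma 12** (Embedding the plain chain). *Fix $n\ge1$ and $0<E<E_n(\varphi)$. Take the plain chain with $K=n$ and $S$ as in Appendix B.2. For large $d$, it is encoded by an admissible prompt on which level $n+1$ of $\varphi(\Sigma)w^*$ equals $\epsilon\,b_{n+1}$, for a constant $\epsilon$ with $|\epsilon|\ge E$.*

*Proof.* The functions $\lambda,\dots,\lambda^n$ form a Haar system on $\Lambda$. By the alternation theorem [Cheney, 1966], the error of the best approximation takes the values $\pm E_n(\varphi)$ alternately at points $\lambda_1<\dots<\lambda_{n+1}$. Define weights

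$$\nu_i\propto\frac1{\lambda_i\prod_{l\ne i}(\lambda_i-\lambda_l)},\qquad\sum_i|\nu_i|=1.$$

They alternate in sign. An $n$th divided difference annihilates polynomials of degree below $n$, so $\sum_i\nu_i\lambda_i^a=0$ for $1\le a\le n$. Therefore $|\sum_i\nu_i\varphi(\lambda_i)|=E_n(\varphi)$. Move $\lambda_1$ slightly if necessary, and recompute the weights, so that $\lambda_1>\lambda_{\min}$ and this absolute value remains at least $E$.

Let $A=\operatorname{diag}(\lambda_i)$. Define unit vectors $\omega,\omega'$ by $\omega_i=\sqrt{|\nu_i|}$ and $\omega_i'=\operatorname{sign}(\nu_i)\,\omega_i$. The vectors $A\omega,\dots,A^{n+1}\omega$ are linearly independent. Pass to their Gram–Schmidt basis, in which $A$ becomes a tridiagonal matrix $J$ with positive off-diagonal entries.

In this basis, $J\omega=\chi e_1$ for some $\chi>0$. Also $\omega'=\pm e_{n+1}$, because $\omega'$ is orthogonal to $A\omega,\dots,A^n\omega$. Hence

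$$\epsilon:=e_{n+1}^\top\varphi(J)\omega=\pm\sum_i\nu_i\varphi(\lambda_i).$$

Cholesky factorization in reverse order gives $J-\lambda_{\min}I=M^\top M$, where $M$ is lower bidiagonal with positive entries on its two diagonals.

Let $F_j$ embed $\mathbb R^{n_j}$ as level $j$ of $\mathbb R^d$. The prompt has three parts.

- The fixed tokens are $(\sqrt{\lambda_{\min}}\,e_i,\,0)$ for $i\le d$, padded with zero tokens so that $N=2d$.
- Block $j$ consists of $(M_{j+1,j}F_je_i+M_{j+1,j+1}F_{j+1}V_je_i,\ 0)$ for $i\le n_j$.
- The last demonstration is $(M_{11}F_1G_1b_1,\ \chi/M_{11})$.

If the levels of a vector $w$ have norms $z=(z_1,\dots,z_{n+1})$, the triangle inequality gives

$$0\le w^\top(\Sigma-\lambda_{\min}I)w\le\|Mz\|^2\le(\lambda_{\max}-\lambda_{\min})\|w\|^2.$$

So the spectrum of $\Sigma$ lies in $\Lambda$.

The matrix $U=[F_1G_1b_1,F_2b_2,\dots,F_{n+1}b_{n+1}]$ has orthonormal columns. Write $M_i$ for row $i$ of $M$. Since $V_j^\top V_j=I$, the sum of $xx^\top$ over block $j$ maps $Uz$ to $UM_{j+1}^\top M_{j+1}z$ for every $z$. The last demonstration does the same with $M_1$. Thus $\Sigma U=UJ$.

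Finally, $g=\chi Ue_1$, so $w^*=U\omega$ has norm one. The labels are bounded by a constant, so the prompt is admissible. Moreover, $\varphi(\Sigma)w^*=U\varphi(J)\omega$, whose level $n+1$ is $\epsilon\,b_{n+1}$. □

*Lower bound in Theorem 5.* There is nothing to prove if $E_n(\varphi)=0$. Otherwise, apply Lemma 12 with $n=T(2^L-1)$. Since $B=o(SD)$, equation (4) gives expected error at least $E-o(1)$ on this distribution. Let $E$ increase to $E_n(\varphi)$. □

### C.2 Proof of Corollary 7

Fix a prompt and let $\bar w=\mathbb E\nabla_{x_q}\hat y$. Gaussian integration by parts gives $\bar w=\mathbb E[x_q\hat y]$. By Bessel's inequality,

$$\|\bar w-\varphi(\Sigma)w^*\|^2\le\mathbb E\big(\hat y-x_q^\top\varphi(\Sigma)w^*\big)^2. \tag{10}$$

Averaging the gradient over $\lceil d^{2\delta}\rceil$ independent queries estimates $\bar w$ with expected error at most $d^{-\delta/2}$.

A reader computes these gradients in parallel by backpropagation, following the idea of Baur and Strassen [1983]. The forward pass uses reads of depths $0,\dots,L-1$, as in Appendix A.1. The first read does not depend on $c$, because the queries are drawn independently of the prompt.

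Demonstration states do not depend on the query. Passing an adjoint vector $u$ back through the attention sum of layer $t$ therefore requires only

$$\sum_{j\le N}\partial_1\Psi_{t,N+1,j}(z_{N+1}^{t-1},z_j^{t-1})^\top u.$$

This is one read of depth $t-1$. The two passes together have $\sum_r2^{t_r}=2(2^L-1)=n$.

Since $L$ is fixed and $N\le2^{p+1}$, the derivative bounds make every summand at most $2^{O(p)}$. They also bound the total amplification of errors by $2^{O(p)}$. We can thus round all summands, including those between demonstrations, to $O(p)$ bits per coordinate while changing the gradients by $o(1)$.

The resulting reader has bandwidth $O(d^{2\delta}mp)=O(d^{1+3\delta})=o(SD)$. The reader form of Lemma 2, applied to the prompts of Lemma 12, gives $\mathbb E\|\bar w-\varphi(\Sigma)w^*\|\ge E-o(1)$ for every $0<E<E_n(\varphi)$. Equation (10) completes the proof. □

## D Causal Constructions

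### D.1 One update per layer

Each demonstration keeps $(x_j,y_j)$, and the current output position holds an iterate $w$. With $\Psi=\ell'(x_j^\top w,y_j)x_j$, one layer returns the gradient, and $\Phi$ performs (1). Output positions contribute zero to all sums and pass their iterate to the next output position. This computes $TL$ updates for any loss.

### D.2 Doubling for quadratic losses

Write $\ell'(v,y_i)=h_iv-r_i$, and put

$$\Sigma_i=\sum_{j\le i}h_jx_jx_j^\top,\qquad \Sigma=\Sigma_N,\qquad g=\sum_jr_jx_j.$$

Least squares has $h_i=1$ and $r_i=y_i$. For $b\ge1$, telescoping gives

$$\Sigma_j^b-\Sigma_{j-1}^b=h_j\sum_{a=0}^{b-1}\big(\Sigma_j^ax_j\big)\big(\Sigma_{j-1}^{b-1-a}x_j\big)^\top. \tag{11}$$

**Invariant.** After $t$ layers, demonstration $j$ holds $\Sigma_{j-1}^ax_j$ and $\Sigma_j^ax_j$ for all $a<2^t$.

This holds at $t=0$. Assume it after $t$ layers. Summing (11) over $j<i$ shows that, for $1\le b\le2^t$ and any vector $v$,

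$$\Sigma_{i-1}^bv=\sum_{a<b}\ \sum_{j<i}h_j\Sigma_j^ax_j\,\big\langle\Sigma_{j-1}^{b-1-a}x_j,\,v\big\rangle. \tag{12}$$

This is a sum of $b$ causal linear-attention heads. Position $i$ applies it with $b=2^t$ to each stored vector $\Sigma_{i-1}^ax_i$. It then holds $\Sigma_{i-1}^ax_i$ for all $a<2^{t+1}$. Multiplying (11), with $j=i$, by $x_i$ lets it compute the vectors $\Sigma_i^ax_i$ locally, in increasing order of $a$. This restores the invariant.

The first output position receives $g$ in its first layer. In every other layer $t$ of every output position, apply (12) with $b=1,\dots,2^{t-1}$ to the highest power $\Sigma^ag$ obtained so far. Pass the list of vectors to the next output position. At the end, the list contains $\Sigma^ag$ for all $a<n=T(2^L-1)$.

A fixed linear combination of these vectors equals $w_k=\eta\sum_{a<k}(I-\eta\Sigma)^ag$ whenever $k\le n$. Another equals $P(\Sigma)w^*$, for any prescribed polynomial $P$ of degree at most $n$ with $P(0)=0$. Taking the best approximation to $\varphi$ gives error at most $E_n(\varphi)$.

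### D.3 Precision and softmax

Both constructions aggregate $O(d)$ real numbers per position and layer. On the prompts of Theorems 3 and 5, all stored quantities and local Lipschitz constants are polynomially bounded in $d$. In Appendix D.1, this uses the growth condition on $\ell''$. The number of steps is fixed, so rounding each summand to $O(\log d)$ bits per coordinate achieves any prescribed inverse-polynomial accuracy. The bandwidth is $O(d\log d)$.

To replace a linear head by softmax, multiply its scores $s_j$ by a small $\tau$. With bars denoting prefix averages, the softmax head returns

$$\bar v+\tau\big(\overline{sv}-\bar s\,\bar v\big)+O\big(\tau^2\operatorname{poly}(d)\big).$$

Heads with zero scores supply $\bar v$ and the mean key, and hence $\bar s$. The position-wise map can then recover $\sum_js_jv_j$ to error $\tau\operatorname{poly}(d)$, subtracting its own term if the mask includes it. An inverse-polynomial $\tau$ suffices.

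This proves the upper bounds in Theorems 3 and 5. □
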